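# A Commute-Time Law for Collective Intelligence in Networks of Softmax Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can do what none of its members can if it combines skills held by different individuals. Rossi, Centorrino, Bullo and Russo derived a softmax gate for combining skills, and asked when collective intelligence emerges among agents that serve as primitives for one another. We answer this question for agents that share one task, with finitely many actions and a fixed context. Each agent divides its prior weight equally among a private library, its own last policy, and the last policies of its neighbors. For every strongly connected weighted network, the answer is governed by one number $\mathcal C$: the smallest commute time of a random walk on the network, after a surcharge for the information needed to steer the walk. With at most two primitives per agent and temperature $\varepsilon\le1/\mathcal C$, the worst-case long-run average shortfall from the best composition of all skills is $\sqrt{\varepsilon\mathcal C}$, up to absolute constants. At higher temperatures it is bounded below by an absolute constant. A single gate holding the skills of $N$ such agents is nearly optimal once $\varepsilon\ll1/\ln N$, whereas every network needs $\varepsilon\ll1/N$ in the worst case. If the agents reuse their last weights as their next prior, the average shortfall vanishes at every temperature.

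## I. Introduction

One member of a workshop knows how to cut and another how to join, and neither can build the product alone. If each watches a few colleagues and blends what seems useful into their own routine, the two skills may eventually meet. The group may also settle into local habits, against which every rare skill looks useless even to its owner. A theory of collective intelligence should say which of these outcomes to expect.

Rossi, Centorrino, Bullo and Russo [1] give a model of the individual. Their agent mixes reusable policies, called primitives, by minimizing a divergence from a generative model plus an entropic term with temperature $\varepsilon$. The minimizer is a softmax gate, which a recurrent dynamics computes at an exponential rate. They close by asking whether, and under what conditions, collective intelligence emerges when the primitives are other agents whose behavior keeps changing. Their convergence theorem does not decide this, because each gate now alters the primitives of the others.

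Earlier theories treat neighboring questions. Averaging models use fixed influence weights [2, 3], and Golub and Jackson determined when averaging recovers a parameter from noisy opinions [4]. Learning from neighbors equalizes payoffs in connected societies [5], and diverse problem solvers can outperform able ones [6]. Free-energy models have been proposed for flocks and coalitions [7, 8], and the circulation of primitives has been proposed as a basis for open-ended collective intelligence [9].

The closest mathematical work is that of Kearns, Roth and Ryu [10]. Their learners sit on an acyclic graph and fit linear predictors to their own features and their parents' predictions. They approach the best global predictor along long paths that repeatedly cover all features. We borrow their principle that small improvements force neighbors to agree, and that agreement allows local optimality conditions to be added up. We know of no earlier result that determines, for a given network, how precise the individual gates must be.

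Here we determine that precision, up to absolute constants, for every strongly connected weighted network. We assume a common task in a fixed context, finitely many actions, fixed private libraries, and the prior weights described in Sec. II A. The answer is a *commute cost* $\mathcal C$, defined by steering a random walk through the network. If $\varepsilon\mathcal C$ is small and the libraries have bounded size, every agent approaches the best composition of all the skills in the group. If $\varepsilon\mathcal C$ is not small, there is a task on which every agent stays a constant away from it forever. For time-averaged performance, the same law holds for any team within the network, and an adaptive prior removes the restriction on the temperature.

The law separates imitation from composition. On a bounded-degree expander with $N$ agents, everyone nearly matches the best member once $\varepsilon\ll1/\ln N$. Pooling everyone's skills is guaranteed only when $\varepsilon\ll1/N$. The corresponding scale is $1/(N\ln N)$ on a two-dimensional torus and $1/N^2$ on a ring.

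## II. Results

Formal statements and complete proofs are in the Supplemental Material.

### A. Agents as Primitives

Fix the state of the environment and a finite action set. Up to an additive constant, the statistical complexity of a policy $p$ in [1] is
$$\mathsf F(p)=D_{\rm KL}(p\,\|\,q).$$
Here $q\propto e^{-\mathbf s}$, and $\mathbf s$ is the input of their circuit. We call $q$ the task. The task, the primitives and the initial policies all have full support.

The agents form a set $V$ of size $N\ge2$. An irreducible row-stochastic matrix $A$ records the attention $A_{ij}$ that agent $i$ pays to agent $j$. Agent $i$ owns a library $\mathcal L_i$ of between $1$ and $n$ primitives. In round $k\ge1$ it has three kinds of candidates $\pi^\alpha$, with prior weights $\hat w_i$:

- its own last policy $p_i(k-1)$, with weight $1/3$;
- each policy $p_j(k-1)$ with $A_{ij}>0$, with weight $A_{ij}/3$;
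- each primitive in $\mathcal L_i$, with weight $1/(3|\mathcal L_i|)$.

It applies the prior-weighted gate of [1] at temperature $\varepsilon>0$:
$$
w_i(k)=\operatorname*{arg\,min}_{w}\ \mathsf F\Big(\sum_\alpha w_\alpha\pi^\alpha\Big)+\varepsilon D_{\rm KL}(w\,\|\,\hat w_i),\qquad p_i(k)=\sum_\alpha w_{i,\alpha}(k)\,\pi^\alpha. \tag{1}
$$
The minimum is over probability vectors. Agents see only the behavior of their neighbors, and never their libraries or weights. As $\varepsilon\to\infty$, the model becomes anchored averaging of Friedkin–Johnsen type [3].

A *team* is a set $S\subseteq V$ with at least two members. Let $\mathsf F^\star_S$ be the minimum of $\mathsf F$ over all mixtures of primitives owned by members of $S$. The *shortfall* of a member $i$ in round $k$ is $\mathsf F(p_i(k))-\mathsf F^\star_S$. By collective intelligence we mean that all members achieve a small shortfall. This demands more than matching the best member.

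### B. The Cost of a Commute

A *circulation* is a probability distribution $Q$ on the pairs $(i,j)$ with $A_{ij}>0$ whose two marginals are equal. Write $\mu$ for the common marginal. Then $Q$ is the stationary flow of the walk $P_{ij}=Q_{ij}/\mu_i$. Its information rate and Dirichlet form are
$$
I(Q)=\sum_{i,j}Q_{ij}\ln\frac{Q_{ij}}{\mu_iA_{ij}},\qquad \mathcal E_Q(f)=\frac12\sum_{i,j}Q_{ij}(f_i-f_j)^2 .
$$
Let $H_S(Q)$ be the smallest constant such that
$$
(f_i-f_j)^2\le H_S(Q)\,\mathcal E_Q(f)\quad\text{for all } f\in\mathbb R^V \text{ and } i,j\in S, \tag{2}
$$
and set $H_S(Q)=\infty$ if there is none. This constant is the longest expected round trip between two members of $S$ for the reversible walk with flow $(Q+Q^\top)/2$ [11, Chap. 3]. We define the *commute cost*
$$
\mathcal C_S=\min_Q\ \big(1+I(Q)\big)\,H_S(Q). \tag{3}
$$
The walk may depart from $A$ to shorten its round trips, and it pays for the departure in relative entropy. Without the factor $1+I(Q)$, this is a resistance design problem of the kind studied in [12].

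### C. The Commute Cost Sets the Critical Temperature

Define the worst-case long-run shortfall
$$
\mathcal G_S(A,\varepsilon)=\sup\ \max_{i\in S}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(\mathsf F(p_i(k))-\mathsf F_S^\star\big).
$$
The supremum is over finite action sets, tasks, initial policies, and libraries with at most two primitives each. Our main result (Theorem 4) is that, for every $A$, $S$ and $\varepsilon$,
$$
10^{-8}\min\{1,\sqrt{\varepsilon\mathcal C_S}\}\ \le\ \min\{1,\mathcal G_S(A,\varepsilon)\}\ \le\ 6\min\{1,\sqrt{\varepsilon\mathcal C_S}\}. \tag{4}
$$
Along any sequence of networks, teams and temperatures, the worst-case shortfall therefore tends to zero **if and only if** $\varepsilon\mathcal C_S\to0$. Libraries of size $n$ add at most $\varepsilon\ln(3n)$ to the upper bound. The number of actions and the likelihood ratios between primitives play no role.

For the whole group, the guarantee holds in every late round (Theorem 2). Suppose that the initial policies are mixtures of primitives and that $\sqrt{\varepsilon\mathcal C_V}\le\delta\le1$. Put $t=\lceil2\mathcal C_V/\delta\rceil$. Then the largest shortfall $G(k)$ satisfies
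$$
G(k)\le2^{-\lfloor k/(2t)\rfloor}G(0)+36\delta+2\varepsilon\ln(3n)\qquad(k\ge2t). \tag{5}
$$

Failure takes the form of a trap (Theorem 3). On every network there are a task and libraries for which each agent starts from the best policy it can compose alone and never improves on it by more than $\varepsilon$. Yet the team's own skills would give each member an improvement of order $\min\{1,\sqrt{\varepsilon\mathcal C_S}\}$. Every gate solves its strictly convex problem exactly, so the failure belongs to the network.

### D. Plastic Priors Remove the Threshold

Suppose that each agent starts with the prior $\hat w_i$ and afterwards uses $w_i(k)$ as its prior in round $k+1$. We call such priors *plastic*. They require no additional communication.

Over $K$ rounds, our upper bound then holds with $\varepsilon/K$ in place of $\varepsilon$ (Theorem 1). The average shortfall of every member is at most
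$$
3\sqrt\beta+\beta+\frac{\varepsilon\ln(3n)}K,\qquad \beta=\frac{\mathcal C_S}{K}\Big(1.1\,\varepsilon+\max_j\mathsf F(p_j(0))\Big). \tag{6}
$$
This bound tends to zero at every fixed temperature.

### E. Evaluation on Standard Networks

Every network satisfies $\mathcal C_S\ge|S|$. For undirected graphs with uniform attention to neighbors, Proposition 1 and the standard commute times of tori [13, Chap. 10] give the following orders of magnitude.

| Network | Team | Commute cost |
|---|---|---|
| Complete graph or regular expander | everyone | $N$ |
| Torus of fixed dimension at least 3 | everyone | $N$ |
| Two-dimensional torus | everyone | $N\ln N$ |
| Ring | everyone | $N^2$ |
| Two equal cliques joined by one edge | everyone | between $N$ and $N\ln N$ |
| Bounded degree | two agents at distance $D$ | $D^2$ |
| Bounded degree, diameter $D$ | any $m$ agents | between $m$ and $mD^2$ |

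Bottlenecks matter little. The unsteered walk needs order $N^2$ steps to commute between the two cliques, but a cheaply steered walk is much faster. Long distances cannot be compensated in this way.

For comparison, a single gate with a uniform prior over all the primitives has shortfall at most $\varepsilon\ln(nN)$. On a graph with diameter $D$ and maximum degree $\Delta$, every agent comes within $\varepsilon(\ln(3n)+D\ln(3\Delta))$ of the best policy that any one agent can compose alone (Remark 1). On bounded-degree expanders with bounded libraries, both losses are $O(\varepsilon\ln N)$. Pooling the skills through the network requires an exponentially larger inverse temperature in the worst case.

## III. Discussion

The gate of [1] does yield collective intelligence in this setting, and Eq. (4) gives the condition. With fixed priors, no network can guarantee to pool the skills of much more than $1/\varepsilon$ members. Networks of bounded degree and logarithmic diameter attain this capacity up to a factor $\ln^2N$. The limit resembles Eigen's error threshold, in which copying noise bounds the information that selection can maintain [14]. Here it can be lifted by letting agents accumulate evidence about whom to follow.

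The law is a worst-case statement. Its hard instances depend on the network and the temperature and contain one rare, costly action, so typical tasks may be easier. The constants are not optimized, and we do not claim that the rates in Eqs. (5) and (6) are optimal. Conflicting tasks, changing libraries, and gates that do not equilibrate between rounds remain open.

## IV. Materials and Methods

### A. Why Local Gating Yields Global Optimality

A gate improves on a candidate by at least the divergence between that candidate and its output, less an entropic price. When these inequalities are summed along a circulation, the performance terms telescope. What remains bounds the long-run Dirichlet form of $i\mapsto\sqrt{p_i}$ by a multiple of $\varepsilon(1+I(Q))$.

Each agent also uses its own library almost optimally. Adding these conditions bounds a weighted average of the shortfalls by $\varepsilon\ln(3n)+\ln\sum_u\max_{j\in S}p_j(u)$. The last sum is the Shtarkov sum from universal coding [15]. Applying Eq. (2) to each action separately controls it by the Dirichlet form.

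### B. Why the Bound Is Attained

The minimax theorem turns Eq. (3) into a family of habits that vary slowly along the network and still differ substantially between team members. The duality is in the spirit of that between fast walks and spread-out embeddings [16]. The variational formula for a principal eigenvalue [17] supplies a performance level for each habit, chosen so that no agent is strongly drawn to its neighbors. Each team member receives a skill that its own habit already overuses. No owner gains from its skill, although a mixture of the skills beats the habit of every team member.

# Supplemental Material

## 1. Introduction

Section 2 collects standard facts, Section 3 gives the formal statements, and Section 4 proves them. The model and notation are those of Secs. II A and II B. Priors are fixed unless stated otherwise.

## 2. Background

We write $\mathbb E_\pi f=\sum_u\pi(u)f(u)$, $\mathsf F_i(k)=\mathsf F(p_i(k))$, and $\|\cdot\|$ for the Euclidean norm. For probability vectors and any real vector $z$,
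$$
\|\sqrt p-\sqrt{p'}\|^2\le D_{\rm KL}(p\|p'), \tag{S1}
$$
$$
\mathbb E_v z\le D_{\rm KL}(v\|w)+\ln\mathbb E_we^{z}. \tag{S2}
$$
We also use Pinsker's inequality, the chain rule and data processing for relative entropy, and the Perron–Frobenius theorem. We use the minimax theorem in the following form [18]. On a product of compact convex subsets of Euclidean spaces, $\min\max=\max\min$ for a continuous function that is convex in the minimized variable and concave in the maximized one.

By [1, Supplemental Sec. 4], problem (1) has a unique minimizer $w$. With $p=\sum_\alpha w_\alpha\pi^\alpha$, it satisfies
$$
w_\alpha\propto\hat w_\alpha\exp\big(-\varepsilon^{-1}\mathbb E_{\pi^\alpha}\ln(p/q)\big). \tag{S3}
$$

Circulations form a compact convex set, on which $I$ is nonnegative, continuous and convex. When $\mu_i>0$ we put $\iota_i=D_{\rm KL}(P_{i\cdot}\|A_{i\cdot})$, so that $I(Q)=\sum_i\mu_i\iota_i$. Let
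$$\Gamma=\{g\in[-1,1]^V:\ \max_Sg=1,\ \min_Sg=-1\}.$$
Rescaling and truncating $f$ in Eq. (2) gives
$$
\frac4{H_S(Q)}=\min_{g\in\Gamma}\mathcal E_Q(g). \tag{S4}
$$
Hence $1/H_S$ is continuous. It is positive at the stationary flow of $A$, so the minimum in Eq. (3) is finite and attained. We call a minimizer an *optimal circulation*.

## 3. Networks of Gates and the Commute Cost

### 3.1 Estimating the Commute Cost

Let $D_S$ be the largest distance between two members of $S$ in the undirected graph underlying $A$.

**Proposition 1 (Network estimates).**

1. For every network, $\mathcal C_S\ge\max\{|S|,2D_S^2\}$. In particular, $\mathcal C_S\ge2$.
2. If $A$ is the simple random walk on a graph of maximum degree $\Delta$, then $\mathcal C_S\le4(1+\ln\Delta)\,D_S\min\{N,|S|D_S\}$.
3. If that graph is edge-transitive, $\mathcal C_V$ equals the largest commute time of the simple random walk.
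4. If $A$ is symmetric with second largest eigenvalue $1-\gamma$, then $\mathcal C_V\le2N/\gamma$.

### 3.2 Emergence of the Optimal Composition

The first lemma is the three-point identity for entropic proximal steps [19], written for the gate.

**Lemma 1 (Gating identity).** Let $w$ and $p$ be the output of a gate with prior $\hat w$. Let $v$ be any probability vector on the candidates, and put $p_v=\sum_\alpha v_\alpha\pi^\alpha$. Then
$$
\mathsf F(p)-\mathbb E_{p_v}\ln(p/q)=\varepsilon\big(D_{\rm KL}(v\|\hat w)-D_{\rm KL}(v\|w)-D_{\rm KL}(w\|\hat w)\big). \tag{S5}
$$
Consequently,
$$
\mathsf F(p)+\sum_\alpha v_\alpha D_{\rm KL}(\pi^\alpha\|p)\le\sum_\alpha v_\alpha\mathsf F(\pi^\alpha)+\varepsilon\big(D_{\rm KL}(v\|\hat w)-D_{\rm KL}(v\|w)\big). \tag{S6}
$$

**Remark 1 (Imitation).** Let $\pi$ be a mixture from $\mathcal L_j$. Equation (S5) gives $\mathsf F_j(k)\le\mathsf F(\pi)+\varepsilon\ln(3n)$ for $k\ge1$. Equation (S6) gives $\mathsf F_i(k)\le\mathsf F_l(k-1)+\varepsilon\ln(3/A_{il})$. Chaining these along a shortest path proves the imitation bound of Sec. II E for all $k>D$.

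**Lemma 2 (Agreement bounds the shortfall).** Let $H=H_S(Q)<\infty$. For positive policies $(p_i)_{i\in V}$, define the disagreement
$$\mathcal D=\frac12\sum_{i,j}Q_{ij}\|\sqrt{p_i}-\sqrt{p_j}\|^2 .$$
Every mixture $p^\star=\sum_{j\in S}\nu_j\pi_j$ of positive policies satisfies
$$
\sum_{j\in S}\nu_j\,\mathbb E_{\pi_j}\ln(p_j/q)\le\mathsf F(p^\star)+2\sqrt{H\mathcal D}.
$$

The next lemma is a form of the known fact that symmetrizing a walk cannot shorten its commutes [20]. We include a direct proof.

**Lemma 3 (Oscillation bound).** Let $H_S(Q)<\infty$. Suppose that $x_i\le\sum_jP_{ij}x_j+b_i$ with $b_i\ge0$ whenever $\mu_i>0$. Then
$$\max_Sx-\min_Sx\le H_S(Q)\sum_i\mu_ib_i .$$

**Theorem 1 (Average performance of a team).** Let $K\ge1$. Put $\varepsilon_K=\varepsilon$ for fixed priors and $\varepsilon_K=\varepsilon/K$ for plastic priors. Set
$$\beta=\mathcal C_S\Big(1.1\,\varepsilon_K+\frac1K\max_j\mathsf F_j(0)\Big).$$
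For every task, all libraries of size at most $n$, all initial policies, and every $i\in S$,
$$
\frac1K\sum_{k=1}^K\mathsf F_i(k)-\mathsf F^\star_S\le3\sqrt\beta+\beta+\varepsilon_K\ln(3n).
$$

**Theorem 2 (Performance of the whole group in every late round).** Suppose that every initial policy is a mixture of primitives from $\bigcup_i\mathcal L_i$. Let $\sqrt{\varepsilon\mathcal C_V}\le\delta\le1$ and $t=\lceil2\mathcal C_V/\delta\rceil$. Then $G(k)=\max_i\mathsf F_i(k)-\mathsf F_V^\star$ satisfies Eq. (5) for all $k\ge2t$.

### 3.3 Traps

**Lemma 4 (Dual description of the commute cost).** There are finitely many functions $g_u\in\Gamma$, positive weights $\sigma_u$ summing to one, and a vector $\psi\in\mathbb R^V$ with the following properties. For $d_{ij}=\sum_u\sigma_u(g_u(i)-g_u(j))^2$,
$$
\sum_jA_{ij}\exp\big(\psi_i-\psi_j+\mathcal C_S\,d_{ij}/8\big)\le e\quad\text{for all }i\in V, \tag{S7}
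$$
and $0\le\psi_i\le\mathcal C_S$ for all $i\in S$.

From now on, $\theta=1/200$. Given a distinguished primitive $h_i\in\mathcal L_i$ for each agent, called its *habit*, define
$$
a_i(\pi)=\mathsf F(h_i)-\mathbb E_\pi\ln(h_i/q),\qquad \Lambda_{ij}=\ln\mathbb E_{h_j}\big[(h_j/h_i)^{1/\theta}\big],
$$
$$
z_{ij}=\frac{\mathsf F(h_i)-\mathsf F(h_j)}{\theta\varepsilon}+\frac{\Lambda_{ij}}\varepsilon .
$$
The affine function $a_i$ is the first-order gain from moving away from the habit. Indeed,
$$
\mathsf F(p)=\mathsf F(h_i)-a_i(p)+D_{\rm KL}(p\|h_i). \tag{S8}
$$

**Lemma 5 (Trap criterion).** Suppose that, for every $i$, we have $|\mathcal L_i|\le2$, $a_i\le0$ on $\mathcal L_i$, and $\sum_jA_{ij}e^{z_{ij}}\le4$. Then the dynamics (1) preserves the conditions
$$
a_i(p_i)\le\varepsilon,\qquad D_{\rm KL}(p_i\|h_i)\le3\varepsilon\qquad\text{for all }i. \tag{S9}
$$

**Theorem 3 (Every network has a trap).** For every $A$, $S$ and $\varepsilon>0$, there are a finite action set, a task, libraries of size at most two, and habits $h_i\in\mathcal L_i$ such that:

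1. $h_i$ minimizes $\mathsf F$ over the mixtures from $\mathcal L_i$;
2. if $p_i(0)=h_i$ for all $i$, or more generally if (S9) holds initially, then $\mathsf F_i(k)\ge\mathsf F(h_i)-\varepsilon$ for all $i$ and $k$;
3. $\mathsf F(h_i)-\mathsf F^\star_S\ge\min\{1,\sqrt{\varepsilon\mathcal C_S}\}/40000$ for all $i\in S$.

**Theorem 4 (Commute-time law).** Equation (4) holds for every irreducible stochastic matrix $A$, every team $S$, and every $\varepsilon>0$.

## 4. Proving the Statements

### Proof of Proposition 1

*Item 1.* Let $Q$ be any circulation. Some $i\in S$ has $\mu_i\le1/|S|$. The indicator of $i$ has Dirichlet form at most $\mu_i$, so $H_S(Q)\ge|S|$. The distance from a fixed vertex has Dirichlet form at most $1/2$, so $H_S(Q)\ge2D_S^2$.

*Item 2.* Take a breadth-first tree rooted in $S$ and keep only its paths to members of $S$. The result has $E\le\min\{N,|S|D_S\}$ edges. Put mass $1/(2E)$ on each orientation of each edge. This circulation has $I(Q)\le\ln\Delta$. Any two members are joined by at most $2D_S$ tree edges, so the Cauchy–Schwarz inequality gives $H_S(Q)\le4ED_S$.

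*Item 3.* By (S4), $1/H_V$ is concave in $Q$. It is invariant under transposition and under graph automorphisms. Averaging over these symmetries shows that the uniform flow on the edges maximizes it. That flow also has $I=0$.

*Item 4.* For $Q=A/N$ we have $I(Q)=0$ and $\mathcal E_Q(f)\ge\gamma\operatorname{Var}_\mu f\ge\gamma(f_i-f_j)^2/(2N)$. ∎

### Proof of Lemma 1

By (S3), $\mathbb E_{\pi^\alpha}\ln(p/q)=c-\varepsilon\ln(w_\alpha/\hat w_\alpha)$, with $c$ independent of $\alpha$. Average this once with weights $w$ and once with weights $v$. The difference of the two averages is (S5). For (S6), substitute $\mathbb E_\pi\ln(p/q)=\mathsf F(\pi)-D_{\rm KL}(\pi\|p)$ and drop the term $-D_{\rm KL}(w\|\hat w)$. ∎

### Proof of Lemma 2

Let $\bar p(u)=\max_{j\in S}p_j(u)$. By Jensen's inequality,
$$
\sum_j\nu_j\mathbb E_{\pi_j}\ln\frac{p_j}q\le\mathbb E_{p^\star}\ln\frac{\bar p}q=\mathsf F(p^\star)+\mathbb E_{p^\star}\ln\frac{\bar p}{p^\star}\le\mathsf F(p^\star)+\ln\sum_u\bar p(u).
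$$
Fix $l\in S$ and put $f_u(i)=\sqrt{p_i(u)}$. Equation (2) gives $\sqrt{\bar p(u)}\le f_u(l)+\sqrt{H\mathcal E_Q(f_u)}$. We have $\sum_uf_u(l)^2=1$ and $\sum_u\mathcal E_Q(f_u)=\mathcal D$. The triangle inequality therefore yields $\sum_u\bar p(u)\le(1+\sqrt{H\mathcal D})^2$. Now use $\ln(1+x)\le x$. ∎

### Proof of Lemma 3

Shift $x$ so that $\min_Sx=0$, and let $R=\max_Sx$. We may assume $R>0$. Put $\chi(s)=\min\{\max\{s,0\},R\}$, and let $X$ be an antiderivative of $\chi$. Since $0\le\chi'\le1$ almost everywhere, all real $a,b$ satisfy
$$
\chi(a)(a-b)-X(a)+X(b)=\int_b^a\big(\chi(a)-\chi(s)\big)\,ds\ge\tfrac12\big(\chi(a)-\chi(b)\big)^2 .
$$
Take $a=x_i$ and $b=x_j$, and average over $Q$. The terms in $X$ cancel because the marginals of $Q$ agree. Hence
$$
\frac{R^2}{H_S(Q)}\le\mathcal E_Q(\chi\circ x)\le\sum_{i,j}Q_{ij}\chi(x_i)(x_i-x_j)\le\sum_i\mu_i\chi(x_i)b_i\le R\sum_i\mu_ib_i .
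$$
Divide by $R$. ∎

### Proof of Theorem 1

Let $Q$ be an optimal circulation, and write $H=H_S(Q)$ and $I=I(Q)$. Write an optimal composition as $p^\star=\sum_{j\in S}\nu_j\pi_j$, where $\pi_j$ is a mixture from $\mathcal L_j$.

*Step 1: three comparisons.* Apply Lemma 1 to agent $i$ with three choices of $v$, none of which depends on the round. They are the point mass on its own last policy, the row $P_{i\cdot}$ on its neighbors (when $\mu_i>0$), and the weights representing $\pi_i$ (when $i\in S$). This gives
$$
\mathsf F_i(k)+D_{\rm KL}\big(p_i(k-1)\|p_i(k)\big)\le\mathsf F_i(k-1)+r_i^{\rm own}(k), \tag{S10}
$$
$$
\mathsf F_i(k)+\sum_jP_{ij}D_{\rm KL}\big(p_j(k-1)\|p_i(k)\big)\le\sum_jP_{ij}\mathsf F_j(k-1)+r_i^{\rm net}(k), \tag{S11}
$$
$$
\mathsf F_i(k)\le\mathbb E_{\pi_i}\ln\big(p_i(k)/q\big)+r_i^{\rm lib}(k). \tag{S12}
$$
Each remainder equals $\varepsilon\big(D_{\rm KL}(v\|\text{current prior})-D_{\rm KL}(v\|w_i(k))\big)$.

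With fixed priors, a remainder is at most $\varepsilon D_{\rm KL}(v\|\hat w_i)$ in every round. With plastic priors, its sum over the rounds telescopes and is at most $\varepsilon D_{\rm KL}(v\|\hat w_i)$. In both cases, the averages of the three remainders over $k=1,\dots,K$ are at most, respectively,
$$
\varepsilon_K\ln3,\qquad\varepsilon_K(\ln3+\iota_i),\qquad\varepsilon_K\ln(3n). \tag{S13}
$$

*Step 2: neighbors agree.* Let $\mathcal D(k)$ be the disagreement in round $k$, and put $\bar{\mathsf F}(k)=\sum_i\mu_i\mathsf F_i(k)$. Insert $\sqrt{p_j(k-1)}$ between $\sqrt{p_i(k)}$ and $\sqrt{p_j(k)}$, and use (S1):
$$
\mathcal D(k)\le\sum_{i,j}Q_{ij}\Big[D_{\rm KL}\big(p_j(k-1)\|p_i(k)\big)+D_{\rm KL}\big(p_j(k-1)\|p_j(k)\big)\Big].
$$
Both marginals of $Q$ equal $\mu$, so (S10) and (S11) give
$$
\mathcal D(k)\le2\big(\bar{\mathsf F}(k-1)-\bar{\mathsf F}(k)\big)+\sum_i\mu_i\big(r_i^{\rm own}(k)+r_i^{\rm net}(k)\big). \tag{S14}
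$$
Average over $k$ and use $\mathsf F\ge0$, (S13), and $2\ln3+I\le2.2(1+I)$. The average of $H\mathcal D(k)$ is then at most $2\beta$.

*Step 3: some member does well.* By (S12) and Lemma 2,
$$
\sum_{j\in S}\nu_j\mathsf F_j(k)\le\mathsf F_S^\star+2\sqrt{H\mathcal D(k)}+\sum_{j\in S}\nu_jr_j^{\rm lib}(k). \tag{S15}
$$
Let $x_i=K^{-1}\sum_{k=1}^K\mathsf F_i(k)$. Averaging (S15) and using concavity of the square root gives
$$\min_Sx\le\mathsf F_S^\star+2\sqrt{2\beta}+\varepsilon_K\ln(3n).$$

*Step 4: every member does well.* Average (S11) over $k$ and drop the divergences. This gives $x_i\le\sum_jP_{ij}x_j+b_i$ with
$$b_i=\frac1K\max_j\mathsf F_j(0)+\varepsilon_K(\ln3+\iota_i).$$
Lemma 3 yields $\max_Sx-\min_Sx\le\beta$. Since $2\sqrt2<3$, the theorem follows. ∎

### Proof of Theorem 2

Keep the preceding notation, with $S=V$ and $\mathcal C=\mathcal C_V=(1+I)H$. Since $H<\infty$, the undirected graph underlying $Q$ connects all of $V$. Every edge of a circulation lies on a directed cycle, so $P$ is irreducible.

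*Step 1: everyone catches up.* We claim that, for all $i,j$, all rounds $s$, and all integers $\ell\ge2H$,
$$
\mathsf F_i(s+\ell)\le\mathsf F_j(s)+\varepsilon(\ell\ln3+2\mathcal C). \tag{S16}
$$

Let $(Y_m)$ be the walk $P$, and let $T$ be its hitting time of $j$. As functions of the starting point, $\mathbb E\,T$ and $\mathbb E\sum_{m<T}\iota_{Y_m}$ vanish at $j$. They satisfy the hypothesis of Lemma 3 with $b\equiv1$ and $b=\iota$, respectively. They are therefore at most $H$ and $HI$.

By Markov's inequality, the walk $P$ started at $i$ has $T\le\ell$ with probability at least $1/2$. Let $\eta$ be the probability of the same event for the walk $A$. By the chain rule, the relative entropy of the $P$-path from the $A$-path, both stopped at $\min\{T,\ell\}$, is at most $HI$. Data processing gives $\frac12\ln(1/\eta)-\ln2\le HI$. Since $H\ge2$, it follows that $\eta\ge e^{-2\mathcal C}$.

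Now put $\varphi_i(k)=e^{-\mathsf F_i(k)/\varepsilon}$. Use (S6) with $v_\alpha\propto\hat w_\alpha e^{-\mathsf F(\pi^\alpha)/\varepsilon}$ on the candidates outside the library. This gives $\varphi(k)\ge\frac13(\mathrm{Id}+A)\varphi(k-1)$ entrywise. Moreover,
$$\big((\mathrm{Id}+A)^\ell\big)_{ij}\ge\sum_{m=0}^\ell(A^m)_{ij}\ge\eta .$$
Hence $\varphi_i(s+\ell)\ge3^{-\ell}\eta\,\varphi_j(s)$, which proves (S16).

*Step 2: the shortfall contracts.* All policies remain mixtures of primitives, so $\mathsf F_i(k)\ge\mathsf F^\star_V$ throughout. Average (S14) over rounds $k+1,\dots,k+t$. Some round $s$ among them satisfies
$$
H\mathcal D(s)\le\frac{2H}tG(k)+2.2\,\varepsilon\mathcal C\le\delta G(k)+2.2\,\delta^2 .
$$
By (S15) and $2\sqrt{\delta G}\le G/2+2\delta$,
$$
\min_j\mathsf F_j(s)-\mathsf F_V^\star\le\tfrac12G(k)+5\delta+\varepsilon\ln(3n).
$$
Let $2t\le k'-k\le4t$, so that $2H\le k'-s\le4t$. Because $\mathcal C\ge2$, we have $t\le2.5\,\mathcal C/\delta$. Hence $\varepsilon(4t\ln3+2\mathcal C)\le13\delta$, and (S16) gives
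$$
G(k')\le\tfrac12G(k)+18\delta+\varepsilon\ln(3n).
$$
For $k\ge2t$, split $[0,k]$ into $\lfloor k/(2t)\rfloor$ intervals with integer lengths in $[2t,4t]$ and iterate. ∎

### Proof of Lemma 4

Let $\mathcal M$ be the convex hull of the matrices $\big((g_i-g_j)^2\big)_{i,j}$ with $g\in\Gamma$. This set is compact. For $d\in\mathcal M$ and a circulation $Q$, put
$$
\Phi(d,Q)=\frac{\mathcal C_S}8\sum_{i,j}Q_{ij}d_{ij}-I(Q).
$$
By (S4) and Eq. (3), every $Q$ satisfies
$$\min_d\Phi(d,Q)=\frac{\mathcal C_S}{H_S(Q)}-I(Q)\le1 .$$
The minimax theorem provides a single $d\in\mathcal M$ with $\Phi(d,Q)\le1$ for all $Q$. Writing $d$ as a finite convex combination defines the $g_u$ and the $\sigma_u$.

The matrix $\big(A_{ij}e^{\mathcal C_Sd_{ij}/8}\big)$ is irreducible. Let $\rho$ be its Perron root and $(e^{-\psi_j})_j$ a positive right eigenvector. Then
$$
P'_{ij}=\rho^{-1}A_{ij}\exp\big(\psi_i-\psi_j+\mathcal C_Sd_{ij}/8\big)
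$$
is stochastic. For its stationary flow $Q'$, the terms in $\psi$ cancel in $I(Q')$, and $\Phi(d,Q')=\ln\rho$. Thus $\rho\le e$, which is (S7).

Finally, let $P$ be the walk of an optimal circulation. Since $d\ge0$, (S2) and (S7) give $\sum_jP_{ij}(\psi_i-\psi_j)\le\iota_i+1$ whenever $\mu_i>0$. Lemma 3 bounds the oscillation of $\psi$ on $S$ by $\mathcal C_S$. Shift $\psi$ so that $\min_S\psi=0$. ∎

### Proof of Lemma 5

Assume that the current policies $p_j$ satisfy (S9). Let $w$ and $p$ be the next output of agent $i$, and let $w_h$ be the weight of its habit. Put
$$
x=a_i(p)/\varepsilon,\qquad y=D_{\rm KL}(p\|h_i)/\varepsilon,\qquad J=D_{\rm KL}(w\|\hat w_i).
$$
Apply (S5) with $v$ the point mass on the habit, whose prior weight is at least $1/6$. By (S8), the left side equals $\varepsilon(y-x)+D_{\rm KL}(h_i\|p)$. Therefore
$$
J+y\le x+\ln(6w_h). \tag{S17}
$$
In particular, $w_h\ge e^{-x}/6$, and both $J$ and $y$ are at most $x+\ln6$.

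For a neighbor $j$,
$$
a_i(p_j)=a_j(p_j)+\mathsf F(h_i)-\mathsf F(h_j)+\mathbb E_{p_j}\ln(h_j/h_i).
$$
By (S2), the last term is at most $\theta\big(D_{\rm KL}(p_j\|h_j)+\Lambda_{ij}\big)$. Hence
$$a_i(p_j)/\varepsilon\le1+3\theta+\theta z_{ij}.$$
The agent's own last policy has $a_i\le\varepsilon$, and its primitives have $a_i\le0$.

Set $z_\alpha=z_{ij}$ on the neighbor candidates and $z_\alpha=0$ on the others. Then $\mathbb E_{\hat w_i}e^z\le\frac23+\frac43=2$, so (S2) gives $\mathbb E_wz\le J+\ln2$. Since $a_i$ is affine,
$$
x\le1-w_h+3\theta+\theta(J+\ln2)\le1-\tfrac16e^{-x}+\theta(5.5+x).
$$
Dropping the exponential term shows that $x<1.04$. Then $e^{-x}/6>0.05$ and $\theta(5.5+x)<0.04$, so $x<1$. Finally, $y\le x+\ln6<3$. ∎

### Proof of Theorem 3

Take $g_u,\sigma_u,d,\psi$ from Lemma 4, and set
$$
m=\min\{1,\sqrt{\varepsilon\mathcal C_S}\},\qquad\delta=\frac m{16},\qquad r=\frac{\theta\delta}4=\frac m{12800},\qquad\lambda=\frac{\delta^2}{\varepsilon\mathcal C_S}\le1 .
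$$

*Step 1: habits.* On the base actions $(u,s)$, with $s\in\{-1,1\}$, define
$$
\tilde q(u,s)=\frac{\sigma_u}2,\qquad\tilde h_i(u,s)=\frac{\sigma_u}2\big(1+s\,r\,g_u(i)\big).
$$
The function $\xi=\tilde h_j/\tilde h_i-1$ satisfies
$$
\mathbb E_{\tilde h_i}\xi=0,\qquad|\xi|\le\frac{2r}{1-r},\qquad\mathbb E_{\tilde h_i}\xi^2\le\frac{r^2d_{ij}}{1-r}.
$$
Put $b=1+1/\theta$. Then $b|\xi|\le1$, so $(1+\xi)^b\le e^{b\xi}\le1+b\xi+b^2\xi^2$. Consequently,
$$
\tilde\Lambda_{ij}:=\ln\mathbb E_{\tilde h_j}\big[(\tilde h_j/\tilde h_i)^{1/\theta}\big]=\ln\mathbb E_{\tilde h_i}(1+\xi)^b\le\frac{b^2r^2d_{ij}}{1-r}\le\frac{\delta^2d_{ij}}8=\varepsilon\lambda\,\frac{\mathcal C_Sd_{ij}}8. \tag{S18}
$$

*Step 2: ownership.* Assign each base action $(u,s)$ to one member $j\in S$ with $s\,g_u(j)=1$. Such a member exists because $g_u\in\Gamma$. Let $U_j$ be the set of actions assigned to $j$. On this set, $\tilde h_j/\tilde q=1+r$.

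*Step 3: performance levels.* Add one action $*$ and a large parameter $M$. The task $q$ gives mass $e^{-M}$ to $*$ and is proportional to $\tilde q$ elsewhere. For a base policy $\tilde p$ and a constant $c\in(0,M)$, let $\tilde p[c]$ give mass $c/M$ to $*$ and be proportional to $\tilde p$ elsewhere. For fixed positive $\tilde p$, $c$ and $c'$,
$$
\mathbb E_{\tilde\pi[c']}\ln\big(\tilde p[c]/q\big)=\mathbb E_{\tilde\pi}\ln(\tilde p/\tilde q)+c'+o(1)\qquad(M\to\infty), \tag{S19}
$$
uniformly in $\tilde\pi$. Indeed, the action $*$ contributes $(c'/M)(M+\ln(c/M))$. In particular, $\mathsf F(\tilde p[c])\to D_{\rm KL}(\tilde p\|\tilde q)+c$.

Choose $c_0>0$, independently of $M$, so that all the numbers
$$
c_i=c_0+\frac r2+\theta\varepsilon\lambda\psi_i-D_{\rm KL}(\tilde h_i\|\tilde q)
$$
are positive. Give every agent the habit $h_i=\tilde h_i[c_i]$. Give each member $j$ with $U_j\neq\emptyset$ the second primitive
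$$
\pi_j=\Big(\big(1-\tfrac1M\big)\,\tilde q(\cdot\mid U_j)+\tfrac1M\,\tilde q\Big)[c_0].
$$
For large $M$, all these policies are well defined and have full support.

*Step 4: verification.* As $M\to\infty$,
$$\mathsf F(h_i)\to c_0+\frac r2+\theta\varepsilon\lambda\psi_i .$$
For $i\in S$ this limit lies in $[c_0+r/2,\ c_0+3r/4]$, because $\theta\varepsilon\lambda\mathcal C_S=\theta\delta^2\le r/4$. We check three conditions.

First, (S19) and Step 2 give
$$\lim a_j(\pi_j)\le\frac{3r}4-\ln(1+r)<0 .$$
Also $a_i(h_i)=0$ for every $M$.

Second, the action $*$ contributes $(c_j/M)(c_j/c_i)^{1/\theta}\to0$ to $e^{\Lambda_{ij}}$, so $\Lambda_{ij}\to\tilde\Lambda_{ij}$. By (S18), (S7) and concavity of $x\mapsto x^\lambda$,
$$
\lim\sum_jA_{ij}e^{z_{ij}}\le\sum_jA_{ij}\exp\Big(\lambda\big(\psi_i-\psi_j+\mathcal C_Sd_{ij}/8\big)\Big)\le e^\lambda<4 .
$$

Third, $\sum_j\tilde q(U_j)\,\pi_j=\tilde q[c_0]$ is a mixture of the team's primitives, and $\mathsf F(\tilde q[c_0])\to c_0$. Hence, for $i\in S$,
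$$
\liminf\big(\mathsf F(h_i)-\mathsf F_S^\star\big)\ge\frac r2>\frac m{40000}.
$$

These are finitely many strict inequalities, so they all hold for some finite $M$. Fix such an $M$. The third condition is item 3. The first condition and (S8) give item 1. The first two conditions allow us to apply Lemma 5, and (S8) with (S9) then gives item 2. ∎

### Proof of Theorem 4

*Upper bound.* Only the case $\varepsilon\mathcal C_S\le1$ needs proof. Let $K\to\infty$ in Theorem 1 with $n=2$, and use $\mathcal C_S\ge2$:
$$
\mathcal G_S\le3\sqrt{1.1\,\varepsilon\mathcal C_S}+1.1\,\varepsilon\mathcal C_S+\varepsilon\ln6\le6\sqrt{\varepsilon\mathcal C_S}.
$$

*Lower bound.* Let $m=\min\{1,\sqrt{\varepsilon\mathcal C_S}\}$. If $\varepsilon\le m/80000$, Theorem 3 gives $\mathcal G_S\ge m/80000$.

Otherwise, take two actions, the uniform task $q$, and $a=\min\{1,\sqrt\varepsilon\}/4$. Give every agent the library $\{q,\pi\}$ with $\pi=(\frac12+a,\frac12-a)$, and start every agent at $q$. Then $\mathsf F_S^\star=0$. Each later policy has the form $p=(\frac12+x,\frac12-x)$ with $0\le x\le a$.

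Let $w_\pi$ be the weight of $\pi$ in the gate that produced $p$. Equation (S5), with $v$ the point mass on $\pi$, gives
$$
\varepsilon\ln\frac1{6w_\pi}\le\mathbb E_\pi\ln(p/q)-\mathsf F(p)=(a-x)\ln\frac{1+2x}{1-2x}\le8a^2\le\frac\varepsilon2 .
$$
Thus $w_\pi>1/10$, and so $x\ge a/10$. By Pinsker's inequality, every agent in every round $k\ge1$ has
$$
\mathsf F(p)\ge2x^2\ge\frac{\min\{1,\varepsilon\}}{800}\ge10^{-8}m .
$$
Hence $\mathcal G_S\ge10^{-8}m$ in both cases. ∎

## References

[1] F. Rossi, V. Centorrino, F. Bullo, and G. Russo, An energy-based mechanism for compositional behavior, arXiv:2512.04745.

[2] M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. **69**, 118 (1974).

[3] N. E. Friedkin and E. C. Johnsen, Social influence and opinions, J. Math. Sociol. **15**, 193 (1990).

[4] B. Golub and M. O. Jackson, Naïve learning in social networks and the wisdom of crowds, Am. Econ. J. Microecon. **2**, 112 (2010).

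[5] V. Bala and S. Goyal, Learning from neighbours, Rev. Econ. Stud. **65**, 595 (1998).

[6] L. Hong and S. E. Page, Groups of diverse problem solvers can outperform groups of high-ability problem solvers, Proc. Natl. Acad. Sci. USA **101**, 16385 (2004).

[7] C. Heins, B. Millidge, L. Da Costa, R. P. Mann, K. J. Friston, and I. D. Couzin, Collective behavior from surprise minimization, Proc. Natl. Acad. Sci. USA **121** (2024).

[8] D. Bouchaffra, F. Ykhlef, M. Lebbah, and H. Azzag, A collective variational principle unifying Bayesian inference, game theory, and thermodynamics, arXiv:2604.27942.

[9] I. Momennejad and R. Raileanu, A compositional framework for open-ended intelligence, arXiv:2606.15386.

[10] M. Kearns, A. Roth, and E. Ryu, Networked information aggregation via machine learning, arXiv:2507.09683.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph (2002, recompiled 2014).

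[12] A. Ghosh, S. Boyd, and A. Saberi, Minimizing effective resistance of a graph, SIAM Rev. **50**, 37 (2008).

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (American Mathematical Society, 2017).

[14] M. Eigen, Selforganization of matter and the evolution of biological macromolecules, Naturwissenschaften **58**, 465 (1971).

[15] Yu. M. Shtarkov, Universal sequential coding of single messages, Probl. Inf. Transm. **23**, 175 (1987).

[16] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem, SIAM Rev. **48**, 681 (2006).

[17] M. D. Donsker and S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, Proc. Natl. Acad. Sci. USA **72**, 780 (1975).

[18] M. Sion, On general minimax theorems, Pacific J. Math. **8**, 171 (1958).

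[19] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. **3**, 538 (1993).

[20] A. Gaudillière and C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems, Probab. Theory Relat. Fields **158**, 55 (2014).
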